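# Variational Analysis of Ordered Eigenvalue Functions at Matrices with Arbitrary Jordan Structure

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a continuous function $f:\mathbb C\to\mathbb R$, let $\phi_\ell(X)$ be the $\ell$th largest value of $f$ on the eigenvalues of a complex $n\times n$ matrix $X$. The spectral abscissa, the spectral radius and the subdominant modulus have this form. Grundel and Overton found all subgradients of the spectral abscissa at one $3\times3$ matrix with a derogatory, defective eigenvalue. We allow any Jordan structure, and assume only that $f$ is $C^2$ with nonzero gradient near the active eigenvalues. We determine all subgradients of $\phi_\ell$ for $\ell=1,2,n-1,n$, and all horizon subgradients for $\ell=1,2,n$. For the other indices we give necessary conditions that are also sufficient except in a critical case, where a rank bound is attained. We settle that case when $f$ is the real part and each active eigenvalue is nonderogatory or semisimple. In general it remains open.

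**Keywords** Variational analysis · Spectral abscissa · Spectral radius · Subdominant eigenvalue · Derogatory eigenvalue · Commuting matrices

## 1 Introduction

Let $f:\mathbb C\to\mathbb R$ be continuous, and let $X\in\mathbb C^{n\times n}$ have eigenvalues $\lambda_1,\dots,\lambda_n$, listed with multiplicity. For $1\le\ell\le n$ define
$$\phi_\ell(X)=\text{the }\ell\text{th largest of }f(\lambda_1),\dots,f(\lambda_n).$$
For $\ell=1$, the choices $f=\operatorname{Re}$ and $f=|\cdot|$ give the spectral abscissa $\alpha$ and the spectral radius. For $\ell=2$ and $f=|\cdot|$ we get the quantity that governs the convergence of a Markov chain, which is optimized in [5].

An eigenvalue $\mu$ is *active* if $f(\mu)=\phi_\ell(X)$. It is *nonderogatory* if it has one Jordan block, and *semisimple* if all its blocks have order one. Throughout we assume:

**(H)** Near each active eigenvalue of $X$, the function $f$ is $C^2$ and its gradient is nonzero.

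This always holds for $f=\operatorname{Re}$. It holds for $f=|\cdot|$ when $\phi_\ell(X)>0$.

Burke and Overton [4] found the regular subgradients of $\alpha$ at every matrix. They found all subgradients when the active eigenvalues are all nonderogatory or all semisimple. Grundel and Overton [7] treated the smallest remaining example, with blocks of orders two and one, and raised the question of a general result. Burke and Eaton [3] extended the regular and nonderogatory theory to $\phi_1$ for a class of convex $f$, leaving the general subdifferential open at derogatory matrices. For real symmetric matrices, Lewis [8] found the subgradients of every ordered eigenvalue, and his formula contains a rank bound.

We show that, under (H), the subgradients of $\phi_1,\phi_2,\phi_{n-1},\phi_n$ have an explicit description at every Jordan structure. For $\ell=1$ the essential condition is that a power of some member of a matrix pencil vanishes. For $\ell\ge2$ a rank bound like Lewis's appears, and when it is attained there can be further conditions, including one of second order. For the other indices our description is exact except in the critical case defined in Section 3.

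Section 2 collects the results we use, and Section 3 states the main theorem. Its two inclusions are proved in Sections 4 and 5. Horizon subgradients are treated in Section 6 and the critical case in Section 7. Section 8 lists what remains open.

## 2 Review of Known Results

We use the inner product $\langle Y,E\rangle=\operatorname{Re}\operatorname{tr}Y^*E$ and the terminology of [12]. A matrix $Y$ is a *regular subgradient*, written $Y\in\hat\partial\phi_\ell(X)$, if
$$\phi_\ell(X+E)\ge\phi_\ell(X)+\langle Y,E\rangle+o(\|E\|).$$
Now consider sequences with
$$X_i\to X,\qquad Y_i\in\hat\partial\phi_\ell(X_i),\qquad 0<\omega_i\to\omega,\qquad \omega_iY_i\to Y. \tag{1}$$
The limits $Y$ with $\omega=1$ are the *subgradients*, and form $\partial\phi_\ell(X)$. Those with $\omega=0$, together with the zero matrix, are the *horizon subgradients*, and form $\partial^\infty\phi_\ell(X)$.

The block Toeplitz structure found by Burke and Overton can be stated as follows.

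**Theorem 1** [4, Theorems 4.1 and 4.2] *If $Y$ is a regular subgradient at $X$ of a function depending only on the eigenvalues, then $Y^*$ is a polynomial in $X$.*

The result that we extend is the following.

**Theorem 2** [7, Theorem 5] *The subgradients of $\alpha$ at $X_0$ are the matrices $Y$, where*
$$X_0=\begin{pmatrix}0&1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad Y=\begin{pmatrix}a&0&0\\b&a&c\\c'&0&1-2a\end{pmatrix},\qquad 0\le a\le\tfrac12,$$
*such that either $a=\frac13$ or $g=b-cc'/(1-3a)$ has $\operatorname{Re}g\ge0$.*

A *nilpotent pair* $(N,M)$ consists of two commuting nilpotent matrices, whose order we denote by $d$. The letter $J$ always denotes a nilpotent matrix with a single Jordan block.

**Theorem 3** (Baranovsky [1]; see also Basili [2]) *The pairs $(J,p(J))$, with $p$ a polynomial and $p(0)=0$, are dense among the nilpotent pairs.*

This implies Gerstenhaber's bound $\dim\mathbb C[N,M]\le d$ [6].

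The *type* of a nilpotent matrix is the partition formed by its block sizes. We write $\rho\le\pi$ if each partial sum of $\rho$ is at most the corresponding partial sum of $\pi$. A limit of matrices of type $\pi$ has type $\le\pi$. For $\pi=(\pi_1,\dots,\pi_r)$, let $\Lambda_\pi$ be the set of commuting pairs $(A,B)$ with $B$ nilpotent of type $\pi$. Let $\mathcal N_\pi$ be the subset where $A$ is also nilpotent. The structure of the commutant of $B$ [2, Lemma 2.3 and its proof] gives two facts:

- $\Lambda_\pi$ and $\mathcal N_\pi$ are irreducible, of dimensions $d^2$ and $d^2-r$.
- Each $(A,B)\in\Lambda_\pi$ satisfies, for some $x\in\mathbb C^r$,
$$\det(zI-A)=\prod_{j=1}^r(z-x_j)^{\pi_j}. \tag{2}$$

We also use two standard facts about a complex constructible set. Its Zariski and Euclidean closures agree. Each point of the closure is the center of a holomorphic arc whose other points lie in the set.

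**Theorem 4** (Grace–Walsh–Szegő; see [11, Section 3.4]) *Let $\Phi(\zeta_1,\dots,\zeta_k)$ be symmetric and affine in each variable. If it has a zero with all $\zeta_j$ in a closed disk, then $\Phi(\zeta,\dots,\zeta)=0$ for some $\zeta$ in that disk.*

## 3 Main Result

Near the active eigenvalues, define $\nu$ and $\kappa$ by
$$Df(\lambda)[u]=\operatorname{Re}(\nu(\lambda)u),\qquad \kappa(\lambda)=D^2f(\lambda)\big[\mathrm i/\nu(\lambda),\,\mathrm i/\nu(\lambda)\big].$$
For the real part, $\nu=1$ and $\kappa=0$. For the modulus, $\nu=\bar\lambda/|\lambda|$ and $\kappa=1/|\lambda|$.

Let $t=\phi_\ell(X)$, let $m$ be the number of active eigenvalues counted with multiplicity, and put
$$s=\ell-1-\#\{j: f(\lambda_j)>t\}.$$
Then $0\le s<m$.

Call $Y$ *compatible* with $X$ if $Z=Y^*$ has the following properties:

- $Z$ commutes with $X$.
- $Z$ vanishes on the generalized eigenspace of each inactive eigenvalue.
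- On the generalized eigenspace of each active $\mu$, the eigenvalues $w$ of $Z/\nu(\mu)$ are real and nonnegative.

The *weight* of $Y$ is the sum of all these $w$, with multiplicity. For active $\mu$ and $w\ge0$, let $V_{\mu,w}$ be the joint generalized eigenspace of $(X,Z)$ for $(\mu,w\nu(\mu))$. It may be zero. On it we have the nilpotent pair
$$N=\nu(\mu)(X-\mu I),\qquad M=Z/\nu(\mu)-wI+w\kappa(\mu)N .$$
Put
$$L_\theta=M-\theta N,\qquad L_\infty=N,\qquad \mathbb H=\{\theta:\operatorname{Re}\theta\ge0\}\cup\{\infty\}.$$
With $d=\dim V_{\mu,w}$ and $0\le q\le d$, we define conditions on this pair.

**(C$_0$)** $L_\theta^{\lceil d/2\rceil}=0$ for some $\theta\in\mathbb H$.

**(C$_q$), $q\ge1$.** We have $\operatorname{rank}M\le d-q$, and $ML_\theta^{\lceil (d-q)/2\rceil}=0$ for some $\theta\in\mathbb H$. If $q=1$ and $\operatorname{rank}M=d-1\ge1$, write $N=\xi_1M+\xi_2M^2+\cdots$ and require in addition
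$$\begin{cases}\operatorname{Re}\xi_1\le0&\text{if }d=2,\\ \operatorname{Re}\xi_1=0\ \text{ and }\ 2\operatorname{Re}\xi_2+3\kappa(\mu)|\xi_1|^2\ge0&\text{if }d\ge3.\end{cases} \tag{3}$$

The pair is *critical* for $q$ if
$$q\ge2,\qquad \operatorname{rank}M=d-q\ge2,\qquad N\ne0 .$$

Let $\gamma_\ell^\omega(X)$ be the set of compatible $Y$ of weight $\omega$ such that:

1. (C$_0$) holds on every $V_{\mu,w}$ with $w>0$;
2. there are integers $q_\mu\ge0$ with sum $s$, one for each active $\mu$, such that (C$_{q_\mu}$) holds on $V_{\mu,0}$.

Let $\tilde\gamma_\ell^\omega(X)$ be the subset where the $q_\mu$ can be chosen so that no pair is critical.

**Theorem 5** *Under (H),*
$$\tilde\gamma_\ell^1(X)\subset\partial\phi_\ell(X)\subset\gamma_\ell^1(X).$$
*The three sets coincide if $s\in\{0,1,m-2,m-1\}$, or if all active eigenvalues are semisimple. In particular,*
$$\partial\phi_\ell(X)=\gamma^1_\ell(X)\qquad\text{for }\ell\in\{1,2,n-1,n\},$$
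*whatever the Jordan structure of $X$.*

The statements of equality follow from the inclusions. A critical pair requires $s\ge2$ and $N\neq0$. It also requires $m-s\ge3$, because weight one gives
$$\sum_\mu(\dim V_{\mu,0}-q_\mu)\le m-1-s .$$
Finally, $s\le\ell-1$ and $m-s\le n-\ell+1$.

For $\ell=1$ the theorem says that the subgradients are the compatible matrices of weight one that satisfy (C$_0$) on every $V_{\mu,w}$.

To illustrate, take $f=\operatorname{Re}$ and the matrices of Theorem 2. If $a=\frac13$, then $d=3$ and (C$_0$) holds with $\theta=\infty$. Otherwise $V_{0,a}$ has dimension two and $M=\bar gN$ on it, so (C$_0$) reads $\operatorname{Re}g\ge0$. This recovers Theorem 2. Among the same matrices $Y$, we also find:

- $\partial\phi_2(X_0)$ consists of those with $a=\frac12$, $\operatorname{Re}g\ge0$, and those with $a=0$, $\operatorname{Re}g\le0$;
- $\partial\phi_3(X_0)$ consists of those with $a=g=0$.

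We prove both inclusions for an arbitrary weight $\omega\ge0$, for use in Section 6. When working on one space $V_{\mu,w}$ we *normalize*. That is, we replace $(X,Z)$ by $(\nu(\mu)(X-\mu I),Z/\nu(\mu))$ and $f$ by $x\mapsto f(\mu+x/\nu(\mu))-t$. Then $\mu=t=0$ and $\nu(0)=1$, while $w$, $\kappa=\kappa(\mu)$ and condition (4) below are unchanged. The pair $(X,Z)$ becomes $(N,\,wI+M-w\kappa N)$.

## 4 Proof of the Inclusion $\partial\phi_\ell(X)\subset\gamma^1_\ell(X)$

We begin with regular subgradients. The first lemma adapts the corresponding results of [3, 4].

**Lemma 1** *Assume (H) and let $Y\in\hat\partial\phi_\ell(X)$. Then $s=0$ and $Y$ is compatible of weight one. Moreover $Y^*=p(X)$ for a polynomial $p$ such that $p=p'=0$ at the inactive eigenvalues and, at each active $\lambda$,*
$$p(\lambda)=w\nu(\lambda),\qquad w\ge0,\qquad \operatorname{Re}\frac{p'(\lambda)}{\nu(\lambda)^2}+w\kappa(\lambda)\ge0. \tag{4}$$

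*Proof* Take $X$ in Jordan form, and write $Y^*=p(X)$ by Theorem 1. Small perturbations of the inactive block do not change $\phi_\ell$, so $Y^*$ vanishes on that block.

Add $\epsilon a_j/\nu(\lambda_j)$ to the $m$ active diagonal entries, and let $\epsilon\downarrow0$. With $w_j=p(\lambda_j)/\nu(\lambda_j)$ we obtain
$$\operatorname{Re}\sum_j w_ja_j\le\text{the }(s+1)\text{st largest of the numbers }\operatorname{Re}a_j .$$
Imaginary $a$ show that each $w_j$ is real. The negatives of the coordinate vectors give $w_j\ge0$, and $a=\pm(1,\dots,1)$ gives $\sum w_j=1$. If $s\ge1$, the coordinate vectors give $w_j\le0$, a contradiction.

At a semisimple eigenvalue, $p'$ can be chosen freely. Suppose an active $\lambda$ has a block of order at least two, and put $\tau=\mathrm i/\nu(\lambda)$. In that block, add $\epsilon\tau^2$ to the $(2,1)$ entry and $-\epsilon\kappa(\lambda)/(2\nu(\lambda))$ to the first two diagonal entries. Two eigenvalues move, to
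$$\lambda-\frac{\epsilon\kappa(\lambda)}{2\nu(\lambda)}\pm\sqrt\epsilon\,\tau ,$$
and $f=t+o(\epsilon)$ at both. Hence $\operatorname{Re}(p'(\lambda)\tau^2)-w\kappa(\lambda)\le0$, which is (4). $\square$

For a nilpotent pair, let $\mathfrak m$ be the ideal generated by $N$ and $M$ in $\mathbb C[N,M]$, and put $G_j=\mathfrak m^j/\mathfrak m^{j+1}$.

**Lemma 2** *Let $(N,M)$ be a nilpotent pair of order $d\le2k$, where $k\geq1$.*

(a) *We have $\dim G_k\le1$, and $L_\theta^k=0$ for some $\theta\in\mathbb C\cup\{\infty\}$.*

(b) *If $d<2k$ and $\mathfrak m^k\ne0$, there is a $\theta_0$ such that every vanishing product of at most $k$ factors $L_\sigma$ has a factor with $\sigma=\theta_0$.*

(c) *If $L_{\sigma_1}\cdots L_{\sigma_k}=0$ with all $\sigma_j\in\mathbb H$, then $L_\theta^k=0$ for some $\theta\in\mathbb H$.*

*Proof* We first recall the simplest case of Macaulay's growth bound. Suppose $\dim G_j=1$ with $j\ge1$. Then $G_j$ is spanned by $L^j$ for some linear form $L$, so $G_{j+1}=L^jG_1\subset LG_j$ has dimension at most one. Also $\sum_j\dim G_j\le d$.

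(a) If $\dim G_k\ge2$, then $\sum_j\dim G_j\ge2k+1$, which is impossible. The second assertion holds for $(J,p(J))$ with $\theta=p'(0)$. It follows in general from Theorem 3 and compactness of the Riemann sphere.

(b) Here $k\ge2$, and the same count gives $\dim G_{k-1}=\dim G_k=1$. So some $L_{\theta_0}$ maps $G_{k-1}$ to zero in $G_k$. The binary forms of degree $k$ divisible by this linear form make up a hyperplane. Since $G_k\neq0$, no other form of degree $k$ vanishes in $G_k$. A shorter vanishing product can be extended to length $k$ by factors with $\sigma\ne\theta_0$.

(c) If $\mathfrak m^{k+1}\ne0$, apply (b) with $k+1$ in place of $k$. Then $\theta_0$ is one of the $\sigma_j$, and it is also the $\theta$ of (a).

If $\mathfrak m^{k+1}=0$, then $\dim\mathfrak m^k\le1$. Up to nonzero scalars, the $L_\theta$ with $\theta\in\mathbb H$ are the matrices $(M-N)+\zeta(M+N)$ with $|\zeta|\le1$. Apply Theorem 4 to a product of $k$ such matrices. $\square$

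Now let (1) hold. We show that $Y\in\gamma_\ell^\omega(X)$. Put $Z_i=\omega_iY_i^*$ and $t_i=\phi_\ell(X_i)$. We pass to subsequences without comment. For large $i$, (H) holds at $X_i$, and (4) is preserved by positive scaling.

**Step 1: Splitting.** The matrices $X$ and $Z=Y^*$ commute. For each of their joint eigenvalues, the spectral projection of $(X_i,Z_i)$ for the nearby joint eigenvalues converges to that of $(X,Z)$. After similarities tending to the identity, we may assume these projections are equal. Lemma 1 then shows that $Y$ is compatible of weight $\omega$.

Let $q_\mu$ be the number of eigenvalues of $X_i$ near the active eigenvalue $\mu$ at which $f>t_i$. Since $Z_i$ vanishes on their spectral subspace, they belong to $V_{\mu,0}$. Exactly $\ell-1$ eigenvalues of $X_i$ have $f>t_i$, so $\sum q_\mu=s$.

Fix $V=V_{\mu,w}$ and normalize. Put $q=q_\mu$ if $w=0$, and $q=0$ otherwise. The restrictions of $X_i$ and $Z_i$ to $V$ satisfy
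$$A_i\to N,\qquad B_i=p_i(A_i)\to wI+M-w\kappa N,$$
where $p_i$ comes from Lemma 1.

**Step 2: Slopes.** Let $x,x'$ be eigenvalues of $A_i$ at which $f\le t_i$. Let $\sigma_i$ be the divided difference of $p_i$ at $x,x'$, or the derivative if $x=x'$. We claim that every cluster point of $\sigma_i+w\kappa$ lies in $\mathbb H$.

For $x=x'$ this follows from Lemma 1. Otherwise write $p_i(x)=u\nu(x)$ and $p_i(x')=u'\nu(x')$, with $u\ge u'\ge0$ both tending to $w$. If $u=0$, then $\sigma_i=w=0$. So let $u>0$. Then $f(x)=t_i\ge f(x')$, with equality if $w>0$. Hence $(x-x')/|x-x'|\to\eta$ with $\operatorname{Re}\eta\ge0$, and $\eta=\pm\mathrm i$ if $w>0$. Now
$$\sigma_i=\frac{(u-u')\nu(x)}{x-x'}+u'\,\frac{\nu(x)-\nu(x')}{x-x'} .$$
The cluster points of the first term lie in $\mathbb H$. The second term tends to $w\,D\nu(0)[\eta]/\eta$. Its real part is $-w\kappa$, because $\operatorname{Re}(D\nu[a]\,b)=D^2f[a,b]$. This proves the claim.

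**Step 3: Products.** Arrange the $d-q$ eigenvalues of $A_i$ with $f\le t_i$ in $k=\lceil(d-q)/2\rceil$ pairs, repeating one if necessary. For each pair, $p_i(z)-p_i(x)-\sigma_i(z-x)$ is divisible by $(z-x)(z-x')$. By the Cayley–Hamilton theorem, the product of the $k$ matrices
$$B_i-p_i(x)I-\sigma_i(A_i-xI)$$
vanishes on the spectral subspace of these eigenvalues. By Step 2, each factor, suitably scaled, tends to some $L_\theta$ with $\theta\in\mathbb H$.

If $q=0$, the subspace is $V$, and Lemma 2(c) gives (C$_0$). If $q\ge1$, the subspace contains the range of $B_i$, and $B_i\to M$. Thus $\operatorname{rank}M\le d-q$, and the limiting product vanishes on $MV$. If $M\ne0$, apply Lemma 2(c) on $MV$. This gives (C$_q$) apart from (3).

**Step 4: Condition (3).** Suppose $q=1$ and $\operatorname{rank}M=d-1\ge1$. Then $B_i$ is nonderogatory for large $i$. So $A_i=P_i(B_i)$, where the polynomials $P_i$ tend to $\xi_1y+\dots+\xi_{d-1}y^{d-1}$.

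The eigenvalue of $A_i$ with $f>t_i$ gives a one-dimensional direct summand on which $B_i=0$. Since $B_i$ is nonderogatory, it is invertible on the complementary summand. Therefore $f(P_i(0))>t_i$. The other $d-1$ joint eigenvalues have the form $(x,u\nu(x))$ with $u>0$ and $f(x)=t_i$.

For small $u$, uniformly in $i$, the equation $y=u\nu(P_i(y))$ has a unique small solution $y(u)$, of class $C^1$. Put $x(u)=P_i(y(u))$ and $g_i(u)=f(x(u))-t_i$. Differentiation gives $\dot y=\nu(x)+uD\nu(x)[\dot x]$ and
$$\dot g_i=\operatorname{Re}\big(\nu(x)^2P_i'(y)\big)+u\operatorname{Re}\big(\nu(x)P_i'(y)\,D\nu(x)[\dot x]\big).$$
The first term is $C^1$ in $u$. As $i\to\infty$ and $u\to0$, we have $\dot y\to1$ and $\dot x\to\xi_1$. Therefore $\dot g_i(0)\to\operatorname{Re}\xi_1$ and
$$\dot g_i(u)=\dot g_i(0)+(K+o(1))u,\qquad K=2\operatorname{Re}\xi_2+3D^2f(0)[\xi_1,\xi_1]. \tag{5}$$

Let $u_i\to0$ be the least parameter $u$ of the other joint eigenvalues. Since $g_i(0)>0=g_i(u_i)$, integrating (5) gives
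$$\dot g_i(0)<-(K/2+o(1))u_i. \tag{6}$$
So $\operatorname{Re}\xi_1\le0$, which is (3) for $d=2$.

Let $d\ge3$. We claim that $\dot g_i(v_i)\ge0$ for some $v_i\ge u_i$ with $v_i\to0$. If two different parameters occur, this is Rolle's theorem. Otherwise the joint eigenvalue with parameter $u=u_i$ is multiple, and (4) holds there with $\theta=p_i'(x)=1/P_i'(y)$. Consider the real symmetric bilinear form
$$Q(a,b)=\operatorname{Re}(\theta ab)-uD^2f(x)[a,b].$$
It is indefinite, since $|\theta|$ is bounded below and $u\to0$. From $\theta\dot x=\dot y$ we get $Q(\dot x,b)=\operatorname{Re}(\nu(x)b)$. Thus $\dot x$ is $Q$-orthogonal to $\tau=\mathrm i/\nu(x)$, and $Q(\tau,\tau)\le0$ by (4). Since $Q$ is indefinite, $\dot g_i(u_i)=Q(\dot x,\dot x)\ge0$. This proves the claim.

By (5), $\dot g_i(0)\ge-(K+o(1))v_i$. With (6) this gives $\operatorname{Re}\xi_1=0$. It also excludes $K<0$, since $v_i\ge u_i$. For imaginary $\xi_1$ we have $D^2f(0)[\xi_1,\xi_1]=\kappa|\xi_1|^2$, so (3) holds. This completes the proof that $Y\in\gamma^\omega_\ell(X)$.

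## 5 Proof of the Inclusion $\partial\phi_\ell(X)\supset\tilde\gamma^1_\ell(X)$

### Model pairs

**Lemma 3** *Assume (H) and $s=0$. Let $Y$ be compatible of weight one, with $Y^*=p(X)$. Suppose that both inequalities in (4) are strict at each active eigenvalue. Then $Y\in\hat\partial\phi_\ell(X)$.*

*Proof* Let $P'=p$. For $X'$ near $X$, let $G(X')$ be the sum of $\operatorname{Re}P$ over the eigenvalues of $X'$ near the active eigenvalues of $X$. By Cauchy's formula, $G$ is smooth and has gradient $Y$ at $X$.

At an active $\lambda$, the function $w(f-t)-\operatorname{Re}(P-P(\lambda))$ vanishes together with its gradient. By (4), its Hessian is positive in the direction $\mathrm i/\nu(\lambda)$. Adding a large multiple of $(f-t)^2$ makes the Hessian positive definite. So for a large constant $C$,
$$\operatorname{Re}(P-P(\lambda))\le w(f-t)+C(f-t)^2\quad\text{near }\lambda .$$
Since $w>0$, the right side is an increasing function of $f-t$ near zero. Since $s=0$, the largest value of $f-t$ on the eigenvalues in the sum is $\delta=\phi_\ell(X')-t$. Hence $G(X')-G(X)\le\delta+mC\delta^2$. Inverting the function on the right gives
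$$\delta\ge G(X')-G(X)-O(\|X'-X\|^2).\qquad\square$$

A *model pair* is a pair similar to a direct sum of pairs of two kinds:

- $(\lambda I+J,\,0)$ with $f(\lambda)\ne t$;
- $(\lambda I+J,\,p(\lambda I+J))$, where $f(\lambda)=t$, the point $\lambda$ lies in one of the neighborhoods in (H), and $p$ satisfies (4).

When $J$ has order one, the condition on $p'$ is no restriction. The *index* of a model pair is the number of eigenvalues of its first matrix with $f>t$. Let $\mathcal B_q$ be the closure of the set of model pairs of index $q$. A direct sum of members of $\mathcal B_q$ and $\mathcal B_{q'}$ lies in $\mathcal B_{q+q'}$.

Suppose $Y\ne0$ is compatible of weight $\omega$ and $(X,Y^*)\in\mathcal B_{\ell-1}$. The approximating model pairs have summands of the second kind. Perturb these so that their eigenvalues are distinct points of the level curve and the inequalities in (4) are strict. After division of the second matrix by its weight, Lemma 3 applies. This produces sequences satisfying (1).

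On the inactive subspace, $(X,0)$ is already a model pair. It therefore suffices to prove, in normalized coordinates, that (C$_q$) implies
$$(N,\,wI+M-w\kappa N)\in\mathcal B_q \tag{7}$$
for a pair that is not critical. Here $w=0$ if $q\ge1$.

### Deforming a nilpotent pair

**Lemma 4** *Let $\pi$ have $r$ parts, and let $(N,M)\in\overline{\Lambda_\pi}$ be a nilpotent pair. Every neighborhood of it in $\overline{\Lambda_\pi}$ contains:*

(a) *a nilpotent pair whose second matrix has exactly $r$ Jordan blocks;*

(b) *a pair $(A,B)$ satisfying (2), for each sufficiently small $x\in\mathbb C^r$.*

*Proof* The variety of triples $(A,B,x)$ with $(A,B)\in\overline{\Lambda_\pi}$ and satisfying (2) is finite over $\overline{\Lambda_\pi}$ and maps onto it. Choose an irreducible component $\mathcal W$ that maps onto it. Then $\dim\mathcal W=d^2$.

The fiber of $\mathcal W$ over $x=0$ is the set of nilpotent pairs in $\overline{\Lambda_\pi}$. Each of its components has dimension at least $d^2-r$. The fiber is covered by the $\mathcal N_\rho$ with $\rho\le\pi$. Such a $\rho$ has at least $r$ parts, and $\dim\mathcal N_\rho<d^2-r$ if it has more. This proves (a), and shows that the fiber has dimension $d^2-r$.

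Now cut $\mathcal W$ by $d^2-r$ hyperplanes through $(N,M,0)$, chosen so that this point is isolated in the fiber. The section has local dimension at least $r$, and the map $x$ is finite on it near that point. Its image therefore contains a neighborhood of $0$, which proves (b). $\square$

The next result is our main tool. For $\pi=(d)$ it is contained in Theorem 3, which we use. The passage to complementary partitions is a form of linkage [10]. Related varieties indexed by partitions occur in Luan's work [9] on Hilbert schemes of nonreduced curves.

**Theorem 6** *If $\rho\le\pi$, then $\mathcal N_\rho\subset\overline{\Lambda_\pi}$.*

*Proof* Write $\rho\to\pi$ for this inclusion. Let $\rho$ have exactly $r$ parts, and pad $\pi$ with zeros to length $r$. Put $c=\pi_1$ and
$$\rho^*=(c-\rho_r,\dots,c-\rho_1),\qquad\pi^*=(c-\pi_r,\dots,c-\pi_1).$$
Then $\rho^*\le\pi^*$. We first prove
$$\rho^*\to\pi^*\quad\text{implies}\quad\rho\to\pi. \tag{8}$$

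Let $S=\mathbb C[y]/(y^c)$ and $E=S^r$. For a submodule $U$, let $U^\perp$ be its annihilator for the form $\sum a_jb_j$. This is also its annihilator for the nondegenerate complex bilinear form given by the coefficient of $y^{c-1}$. So $U\mapsto U^\perp$ is a continuous involution. By the Smith normal form, the types of $y$ on $E/U$ and $E/U^\perp$ are related by $*$. A matrix $\Gamma$ over $S$ preserves $U$ exactly when $\Gamma^T$ preserves $U^\perp$.

Given $(N,M)\in\mathcal N_\rho$, identify the underlying space with $E/U$, where $U\subset yE$ and $y$ acts as $M$. Lift $N$ to a matrix $\Gamma$ over $S$. It is nilpotent modulo $y$, hence nilpotent. Thus $(\Gamma^T,y)$ induces a member of $\mathcal N_{\rho^*}$ on $V'=E/U^\perp$. By hypothesis this is a limit of pairs $(A_i,B_i)\in\Lambda_{\pi^*}$.

Let $\Pi_i:E\to V'$ agree with the quotient map on the standard basis $e_j$, and be $S$-linear when $y$ acts on $V'$ as $B_i$. The $\Pi_i$ tend to the quotient map. So they are onto for large $i$, and their kernels $K_i$ tend to $U^\perp$. We can solve $\Pi_i\Gamma_ie_j=A_i\Pi_ie_j$ with matrices $\Gamma_i\to\Gamma^T$ over $S$. Then $\Pi_i\Gamma_i=A_i\Pi_i$, so $\Gamma_i$ preserves $K_i$.

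Identify each $E/K_i^\perp$ with a fixed linear complement of $U$. The pairs induced by $(\Gamma_i^T,y)$ then lie in $\Lambda_\pi$ and tend to $(N,M)$. This proves (8).

We now use induction on $r$, the case $r\le1$ being trivial. If $\rho_1=\pi_1$, then $\rho^*$ has fewer than $r$ parts, and (8) gives the result. If $\rho_1<\pi_1$, then $\rho^*$ has $r$ parts and $\pi^*$ has fewer. By (8), it remains to treat the case where $\pi$ has fewer than $r$ parts. For this we use a second induction, on $d$.

It is enough to find $\tau$ with fewer than $r$ parts such that $\rho\le\tau\le\pi$ and $\rho\to\tau$. Indeed, by Lemma 4(a), each member of $\mathcal N_\rho$ is then a limit of members of sets $\mathcal N_{\rho'}$, where $\rho'\le\tau$ has fewer than $r$ parts. These lie in $\overline{\Lambda_\pi}$ by the first induction.

If $(r-1)\rho_1\ge d$, let $\tau$ have partial sums $\min(\pi_1+\dots+\pi_j,\ j\rho_1)$. It has fewer than $r$ parts and $\tau_1=\rho_1$, so $\rho\to\tau$ by the case already treated.

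If $(r-1)\rho_1<d$, let $\tau$ have $r-1$ parts that differ by at most one. Then $\rho\le\tau\le\pi$ and $\tau_1>\rho_1$. There are three possibilities.

- If $r=2$, then $\tau=(d)$, and Theorem 3 applies with the two matrices interchanged.
- If $\rho_1=1$, then $M=0$ and $\tau=(2,1,\dots,1)$. Make $N$ upper triangular and replace $M$ by a small multiple of the matrix unit in position $(1,d)$.
- Otherwise $r\ge3$ and $c=\tau_1\ge3$. Let $b\le r-2$ be the number of parts of $\tau$ equal to $c-1$. The complements of $\rho$ and $\tau$ have size $c+b<(r-1)c-b=d$. Also $\rho^*$ has $r$ parts and $\tau^*$ has fewer. The second induction and (8) give $\rho\to\tau$. $\square$

**Lemma 5** *A nilpotent pair with $M^{\lceil d/2\rceil}=0$ is a limit of pairs $(J,J^2\psi(J))$, with $\psi$ a polynomial.*

*Proof* We may assume $d\ge2$. Let $\pi=(\lceil d/2\rceil,\lfloor d/2\rfloor)$. The only partition $\le\pi$ with two parts is $\pi$ itself. By Theorem 6 and Lemma 4(a), the pair lies in $\overline{\mathcal N_\pi}$.

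The irreducible set $\mathcal N_\pi$ contains $(J,J^2)$. Hence its members with nonderogatory first matrix are dense in it. These have the form $(J,p(J))$, and $p'(0)=0$ because $p(J)$ has two blocks. $\square$

### Construction of the sequences

We now prove (7), using two remarks.

- Replacing $N$ by $N+\epsilon M$ adds $\epsilon$ to $1/\theta$ in any relation involving $L_\theta$ with $\theta\ne0$. For $\epsilon>0$ this moves a nonzero $\theta\in\mathbb H$ into the open right half-plane.
- We have $f(x)>0$ for all small $x\ne0$ in any fixed sector $|\arg x|\le\beta<\pi/2$.

**Case 1: $q=0$.** By the first remark we may assume that $\theta$ is finite. Lemma 5, applied to $(N,L_\theta)$, shows that $(N,M)$ is a limit of pairs $(J,\theta J+J^2\psi(J))$. The pairs
$$(J,\ wI+(\theta-w\kappa)J+J^2\psi(J))$$
satisfy (4), so (7) holds.

From now on $q\ge1$ and $w=0$.

**Case 2: $M=0$ or $N=0$.** If $M=0$, make $N$ triangular and give $q$ of its diagonal entries small positive values. The result is a model pair of index $q$.

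If $N=0$, put $M$ in Jordan form. It has at least $q$ blocks. Leave one diagonal entry zero in each of $q$ blocks, and give all other diagonal entries distinct small positive values. The resulting pair is a direct sum of scalar pairs $(0,u)$ with $u>0$ and of $q$ copies of $(0,0)\in\mathcal B_1$.

**Case 3: $q=1$, $d\ge3$ and $M^{\lfloor d/2\rfloor+1}=0$.** We distinguish two sub-cases.

*Sub-case $M^{\lceil d/2\rceil}=0$.* By Lemma 5 we may assume $(N,M)=(J,J^2\psi(J))$, with $\psi(0)\notin\mathbb R$. Let $x\to0$ along a ray in the open right half-plane on which $\operatorname{Re}(x\psi(0))\le0$. Choose nonderogatory $A\to J$ with characteristic polynomial $z^{d-1}(z-x)$. Then $(A,\,A(A-xI)\psi(A))$ is a model pair of index one, and it tends to $(N,M)$.

*Sub-case $M^{\lceil d/2\rceil}\ne0$.* Now $d=2k$ with $k\ge2$, and $M^{k+1}=0\ne M^k$. By Theorem 6 and Lemma 4(a), it suffices to treat a dense subset of $\mathcal N_{(k+1,k-1)}$.

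Every pair in this set has $\mathfrak m^{k+1}=0$. Otherwise Lemma 2(b), with $k+1$ in place of $k$, would give $\theta_0=0$, and Lemma 2(a) would give $M^k=0$. Hence $\mathfrak m^k=\mathbb CM^k$, and
$$L_\theta^k=\chi(\theta)M^k$$
for a polynomial $\chi$ with $\chi(0)=1$. (This polynomial also appears in [2, Proposition 3.9].)

For multiplication by $u$ and $u+v$ on $\mathbb C[u,v]/(uv,u^k-v^k)$, we have $\chi(\theta)=(1+(1-\theta)^k)/2$. So by irreducibility we may assume that $\chi$ has $k$ simple roots $\theta_1,\dots,\theta_k$. By the first remark we may also assume $\theta_j+\bar\theta_l\ne0$ for all $j,l$.

Differentiation in $\theta$ gives
$$L_\theta^{k-1}L_\sigma=\big(\chi(\theta)+(\sigma-\theta)\chi'(\theta)/k\big)M^k .$$
For finite $\theta$ and $\sigma$, this vanishes exactly on the irreducible curve
$$\sigma=R(\theta):=\theta-k\chi(\theta)/\chi'(\theta).$$
The finite fixed points of $R$ are the $\theta_j$, and $R'(\theta_j)=1-k$.

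We claim that this curve has a point $(\theta_*,\sigma_*)$ with $\operatorname{Re}\theta_*>0>\operatorname{Re}\sigma_*$. If all the roots lie in the open left half-plane, so does their harmonic mean $R(0)$, and a small $\theta_*>0$ will do. Otherwise some root lies in the open right half-plane. If the claim failed, the open map $R$ would send this half-plane into itself. Schwarz's lemma at that root would then force $k=2$, and $R$ would be an automorphism of the half-plane. The reflection of the root in the imaginary axis would be another fixed point, which we have excluded.

Let $\mathcal F$ be the constructible set of all $(A,B,\theta,\sigma)$, with $\theta,\sigma\in\mathbb C$, such that $(A,B)$ is similar to
$$(J,\ \theta J+J^2\psi(J))\oplus(x,\sigma x),\qquad x\ne0,$$
where $J$ has order $2k-1$ and $\psi$ is arbitrary. On $\mathcal F$ we have $(B-\theta A)^{k-1}(B-\sigma A)=0$. Thus
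$$\Sigma=\{(\theta,\sigma)\in\mathbb C^2:(N,M,\theta,\sigma)\in\overline{\mathcal F}\}$$
is a Zariski closed subset of our curve.

Fix $\sigma\in\mathbb C$. Since $L_\sigma^{k+1}=0$, the type of $L_\sigma$ is $\le(2k-1,1)$. Apply Theorem 6 and Lemma 4(b) to $(N,L_\sigma)$, with eigenvalues $0$ and $x\neq0$. Then apply Theorem 3 to the nilpotent summand. This shows that $(N,M)$ is a limit of pairs occurring in $\mathcal F$ with this $\sigma$.

Their parameters $\theta$ have a cluster point on the sphere. It can be infinite only if $N^{k-1}L_\sigma=0$, and this holds for at most one $\sigma$ because $N^k\ne0$. So $\Sigma$ is infinite, and is therefore the whole curve.

Choose a holomorphic arc with center $(N,M,\theta_*,\sigma_*)$ whose other points lie in $\mathcal F$. On it, $\operatorname{tr}B=\sigma x$ has an isolated zero at the center. So it takes the value $-u$, for small $u>0$, at points tending to the center. At these points $(A,B+uI)$ is similar to
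$$(J,\ uI+\theta J+J^2\psi(J))\oplus(-u/\sigma,\ 0).$$
For small $u$ we have $\operatorname{Re}\theta+u\kappa>0$ and $f(-u/\sigma)>0$. This is a model pair of index one, as required.

**Case 4: $0<\operatorname{rank}M<d-q$.** Put $e=d-q\ge2$ and $k=\lceil e/2\rceil$. The matrix $M$ has at least $q+1$ Jordan blocks. Below, the $x_j$ are distinct small positive numbers.

*Sub-case $M^{k+1}=0$.* The type of $M$ is at most $(k+1,e-k,1,\dots,1)$, with $q-1$ final ones. Apply Theorem 6 and Lemma 4(b) with eigenvalues $0,0,x_1,\dots,x_{q-1}$. They approximate $(N,M)$ by direct sums of the scalar pairs $(x_j,0)$ and a nilpotent pair $(N',M')$ of order $e+1$, with $(M')^{k+1}=0$. By Case 3, $(N',M')\in\mathcal B_1$. So $(N,M)\in\mathcal B_q$.

*Sub-case $M^{k+1}\ne0$.* The number $\theta$ in (C$_q$) is nonzero, so we may assume it lies in the open right half-plane. The range of $M$ has dimension less than $2k$, and $M^k$ is nonzero on it. By Lemma 2(b), $\theta$ is the only point of the sphere with $ML_\theta^k=0$.

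The type of $M$ is at most $(e,1,\dots,1)$, with $q$ ones. So $(N,M)$ is a limit of direct sums $(A,B)$ of scalar pairs $(x_1,0),\dots,(x_q,0)$ and a nilpotent pair $(N',M')$ of order $e$. Lemma 2(a) gives $\theta'$ with $(M'-\theta'N')^k=0$, with the usual meaning if $\theta'=\infty$. Then $B(B-\theta'A)^k=0$, so $\theta'\to\theta$ by uniqueness. Eventually $\theta'\in\mathbb H$, and then $(N',M')\in\mathcal B_0$ by Case 1. Again $(N,M)\in\mathcal B_q$.

**Case 5: $q\ge2$ and $\operatorname{rank}M=d-q=1$.** The type of $M$ is $(2,1,\dots,1)$, with $q$ parts. Lemma 4(b) splits off $q-2$ scalar pairs $(x_j,0)$ and leaves a nilpotent pair of order three with $(M')^2=0$. We must show that this pair lies in $\mathcal B_2$.

By Lemma 5 we may assume it is $(J,cJ^2)$ with $c\notin\mathbb R$. Let $x\to0$ with $\operatorname{Re}x>0$ and $cx^2>0$. Choose nonderogatory $A\to J$ with characteristic polynomial $z(z-x)^2$. Then $(A,\,c(A-xI)^2)$ is a model pair of index two.

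**Case 6: $q=1$ and $\operatorname{rank}M=d-1\ge1$.** Write $N=P(M)$ with $P(y)=\xi_1y+\dots+\xi_{d-1}y^{d-1}$. By perturbing $P$, we may assume that the inequality in (3) is strict.

For $u\downarrow0$, choose nonderogatory $B\to M$ with characteristic polynomial $z(z-u)^{d-1}$. For a real $\eta\ne0$ put
$$A=P(B-uI)+\eta u(B-uI).$$
One summand of $(A,B)$ is the scalar pair $(x,0)$, where $x=P(-u)-\eta u^2$. The other is $(J,p(J))$, with $p(0)=u$ and $p'(0)=1/(\xi_1+\eta u)$.

If $d=2$, then $J$ has order one and $f(x)=-u\operatorname{Re}\xi_1+o(u)>0$, so we are done. If $d\ge3$, then $\xi_1=\mathrm i\beta$ with $\beta$ real, and
$$f(x)=\big(\operatorname{Re}\xi_2-\eta+\tfrac12\kappa\beta^2\big)u^2+o(u^2),\qquad \operatorname{Re}p'(0)+u\kappa=u\Big(\frac{\eta}{\beta^2+\eta^2u^2}+\kappa\Big).$$
Both are positive for small $u$ if
$$-\kappa\beta^2<\eta<\operatorname{Re}\xi_2+\tfrac12\kappa\beta^2 .$$
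Such an $\eta$ exists by (3). Then $(A,B)$ is a model pair of index one.

These cases cover every pair that is not critical. This proves (7) and completes the proof of Theorem 5.

## 6 The Horizon Subgradients

The same conditions describe the horizon subgradients. Weight zero means that $Y$ is nilpotent, so only the spaces $V_{\mu,0}$ occur.

**Theorem 7** *Under (H),*
$$\tilde\gamma_\ell^0(X)\subset\partial^\infty\phi_\ell(X)\subset\gamma_\ell^0(X).$$
*The three sets coincide if $s\in\{0,1,m-1\}$, or if all active eigenvalues are semisimple. In particular they coincide for $\ell\in\{1,2,n\}$.*

*Proof* The zero matrix belongs to all three sets. For nonzero $Y$, take $\omega=0$ in Sections 4 and 5. A critical pair now requires $N\ne0$, $s\ge2$ and $m-s\ge2$. $\square$

For $f=\operatorname{Re}$ and the matrix $X_0$, the compatible matrices of weight zero are the matrices in Theorem 2 with the diagonal replaced by zero. All of them are horizon subgradients of $\phi_1$, as in [7, Theorem 6]. For $\phi_2$ the condition is $\operatorname{Re}(cc')\ge0$, and for $\phi_3$ it is $cc'=0$.

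## 7 The Critical Case at Nonderogatory Eigenvalues

Let $f=\operatorname{Re}$. A critical pair at a nonderogatory eigenvalue has $N=J$ and
$$M=J^q\psi(J),\qquad \psi(z)=c_0+c_1z+\cdots,\qquad c_0\ne0 .$$
Put $e=d-q$, and consider two conditions:

- **(i)** At least $e$ multiples of $2\pi$ lie within distance $q\pi/2$ of $\arg((-1)^qc_0)$, endpoints included.
- **(ii)** $\mathrm i^qc_0$ is real and $\operatorname{Re}(c_1/c_0)\ge0$.

**Theorem 8** *Let $f=\operatorname{Re}$, and let each active eigenvalue be nonderogatory or semisimple. For every $\ell$, the set $\partial\phi_\ell(X)$ consists of those $Y\in\gamma^1_\ell(X)$ for which the $q_\mu$ can be chosen so that each critical pair satisfies (i) or (ii). The same holds for $\partial^\infty\phi_\ell(X)$ and $\gamma^0_\ell(X)$.*

*Proof* For necessity, take $(A_i,B_i)$ as in Section 4. Since $A_i$ is nonderogatory, we may write $B_i=p_i(A_i)$ with $p_i\to z^q\psi(z)$. Then $p_i$ has exactly $q$ zeros near $0$, and they are the eigenvalues $x_1,\dots,x_q$ of $A_i$ with real part greater than $t_i$. So $p_i=\psi_i\prod(z-x_j)$ with $\psi_i\to\psi$. The other $e$ eigenvalues lie on the line $z=t_i+\mathrm iy$, and $p_i>0$ at each of them.

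On this line, the functions $\beta_j(y)=-\arg(x_j-z)$ are increasing, with values in $(-\pi/2,\pi/2)$. A continuous argument of $p_i$ is
$$h(y)=\arg((-1)^q\psi_i)-\sum_j\beta_j,\qquad\text{with}\qquad h'=\operatorname{Re}\frac{p_i'}{p_i}=\operatorname{Re}\frac{\psi_i'}{\psi_i}-\sum_j\frac{\cos\beta_j}{|x_j-z|}.$$
If the $e$ eigenvalues are simple and give distinct values of $h$, then (i) holds in the limit.

Otherwise two of them, possibly equal, give the same value. By Rolle's theorem or by (4), $h'\ge0$ at some point between them. It follows that $\operatorname{Re}(c_1/c_0)\ge0$, and that each $\cos\beta_j$ tends to zero at that point. Each $\beta_j$ varies by $o(1)$ between the two eigenvalues, because $h$ has the same value at both. Since that value is a multiple of $2\pi$, the number $\mathrm i^qc_0$ is real. So (ii) holds.

For sufficiency we show that $(N,M)\in\mathcal B_q$. We use pairs $(A,p(A))$ with $p=\psi\prod(z-x_j)$. Here $A$ is nonderogatory and close to $J$, with eigenvalues $x_1,\dots,x_q$ and $e$ others on the imaginary axis.

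Under (ii) we may assume $\operatorname{Re}(c_1/c_0)>0$. Put the $e$ eigenvalues at $0$, and take $x_j=\pm\mathrm i\epsilon$ with signs such that $p(0)>0$. Then $\operatorname{Re}p'(0)>0$. Now move the $x_j$ slightly to the right, and multiply $p$ by a constant near one to keep $p(0)>0$. This gives a model pair of index $q$.

Suppose (i) holds and (ii) fails. Take every $x_j=\epsilon$, with $0<\epsilon\ll\delta\ll1$, and consider $h=\arg p$ on the segment from $-\mathrm i\delta$ to $\mathrm i\delta$. Its range contains every multiple of $2\pi$ counted in (i). Indeed, if $\mathrm i^qc_0\notin\mathbb R$, these multiples are interior points of the interval in (i). If $\operatorname{Re}(c_1/c_0)<0$, the range contains the whole closed interval. So $p>0$ at $e$ distinct points of the segment. Taking them as the other eigenvalues gives a model pair of index $q$. $\square$

Critical pairs therefore cannot simply be admitted in Theorem 7. Let $X=J$ have order four, and take $\ell=3$ and $Y^*=\mathrm iJ^2$. Then $Y\in\gamma_3^0(X)$, but (i) and (ii) both fail, so $Y$ is not a horizon subgradient.

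## 8 Concluding Remarks

Under (H), the subgradients of the two largest and the two smallest ordered eigenvalue functions are now known at every complex matrix. This covers every $\ell$ when $n\le4$.

For the other indices, the only undecided case is that of a critical pair. We have settled it only for $f=\operatorname{Re}$ at nonderogatory eigenvalues, and Theorem 8 shows that it brings conditions of a different kind. We have not treated functions $f$ that are nonsmooth at an active eigenvalue. Nor have we treated the restriction of $\phi_\ell$ to real matrices, where the complex deformations of Section 5 are not available.
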